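# Compressive spectral collocation on curved domains without the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend compressive spectral collocation from the cube to any bounded $C^2$ domain in $\mathbb R^d$ and determine how many collocation points it needs there. The solution of the diffusion equation is expanded in plane waves multiplied by a function that vanishes on the boundary. This dictionary gives spectral accuracy, but it is redundant, and the restricted isometry property fails. We prove that best $s$-term accuracy, up to a tolerance that enters the number of points only logarithmically, can nevertheless be attained from $s^{\max\{1,(d-1)/2\}}$ points, up to logarithmic factors. In particular, the number of points is nearly linear in $s$ in two and three dimensions. The result holds for every positive $C^1$ diffusion coefficient, and recovery uses only convex programs of polynomial size. We also prove that the exponent is optimal on every such domain, even for adaptive randomized methods, and that uniformly distributed points cannot attain it.

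## 1 Introduction

Compressive Sensing (CS) reconstructs a vector with $s$ significant entries from roughly $s$ measurements. Brugiapaglia [1] turned this principle into a solver for the diffusion equation. The solution is expanded in $N$ sine functions, the equation is imposed at $m\ll N$ random points, and a sparse solution of the resulting system is computed. The analysis is tied to the cube. There the basis diagonalizes the Laplacian, so the collocation matrix inherits the Restricted Isometry Property (RIP) from the discrete sine transform when the coefficient is nearly constant.

In this paper, we ask whether the compression survives on a curved domain, where eigenfunctions are generally unavailable. The natural replacement is the Fourier system of a bounding box, and it brings two difficulties. First, it is redundant on the domain, so sparse coefficient vectors cannot be identified stably. Second, a sum of $s$ plane waves can concentrate in a boundary cap of depth about $1/s$, and a smooth boundary carries about $s^{(d-1)/2}$ disjoint caps of this kind. We show that the first difficulty can be overcome by convex optimization, and that the second determines the number of points.

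### 1.1 Main contributions

Let $\alpha_d:=\max\{1,(d-1)/2\}$, so that $\alpha_2=\alpha_3=1$.

1. In Algorithm 1, we formulate a compressive collocation method for any bounded $C^2$ domain and any positive $C^1$ coefficient. It solves $O(\ln(1/\varepsilon))$ rounds of semidefinite programs of size polynomial in $N$ and $m$, with no search over supports.

2. In Theorem 7, we prove that $m\le Cs^{\alpha_d}\ln^{d^2+6}(N/\varepsilon)$ points give the $H^2$ error $C(\sigma_s(x)_1/\sqrt s+\varepsilon\|x\|_1)$. Here $x$ is any coefficient vector of the solution and $\sigma_s(x)_1$ is its best $s$-term error. The bound is uniform in $x$ and robust to noise.

3. In Theorem 9, we prove that no method based on point values of the forcing term can lower the exponent $\alpha_d$. Independent uniform points require the larger exponent $(d+1)/2$.

The main idea concerns the thin cells next to the boundary. Applying CS separately in each of them would cost $s$ points per cell. Instead, we predict the solution there from the interior, using a one-sided filter fitted to the current iterate. The prediction error is small in a local $\ell^1$-type norm. As a result, about $st$ points suffice to correct it in a cell at depth $t$.

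### 1.2 Literature review

The later theory of compressive collocation [2, 3] and the sparse spectral method of [4] concern the torus. Compressive isogeometric analysis [5] treats mapped domains and is assessed numerically.

Approximation on a general domain by functions defined on a bounding box is studied in [6, 7]. A term such as $\varepsilon\|x\|$ is customary in that theory. Near-optimal sampling is available when the approximation space is known [8]. The case of an unknown sparse support on an irregular domain is posed in [9]. The sample bounds of [9, 10, 11] grow with the reciprocal of the lower Riesz constant, which is exponentially small for our dictionary. Results for redundant frames such as [12] require compressible analysis coefficients, and extension by zero outside the domain destroys their fast decay. Exponential sums without frequency separation on an interval are treated in [13, 14]. We are not aware of an earlier sharp sample bound with a convex decoder on curved domains, even when the function itself is sampled.

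Our proofs borrow several ideas. Fitting a reproducing filter to data, and comparing it with an ideal filter, is due to Juditsky and Nemirovski [15], who denoise fully sampled signals. Ostrovskii [16] showed that exact reproduction of $s$ frequencies costs normalized energy of order $s$ for two-sided filters and $s^2$ for one-sided filters. Lemma 2 restores the order $s$, up to logarithms, for approximate one-sided reproduction. It exponentiates a function with one-sided spectrum, a device familiar from [17].

Lemma 1 is a variant of known estimates [10, 18] based on Maurey's empirical method. Imposing boundary conditions through a weight goes back to Kantorovich, and estimates like Lemma 3 appear in [19]. Cells of depth $t$ and width $\sqrt t$ are familiar from cap coverings [20].

### 1.3 Outline of the paper

Section 2 provides the tools on sampling and filtering. Section 3 defines the method. Section 4 proves the recovery guarantees and the lower bounds. Section 5 discusses limitations.

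## 2 Elements of compressive sensing and filtering

Fix $d\ge2$ and $n\ge1$. Let $\Lambda:=\{-n,\dots,n\}^d$ and $N:=|\Lambda|$. Fix a sparsity $1\le s\le N$ and a tolerance $0<\varepsilon\le1/2$, and set
$$\ell:=\ln(N/\varepsilon),\qquad \sigma_s(x)_1:=\min\{\|x-y\|_1:\ |\operatorname{supp}y|\le s\}.$$
Constants $C,c>0$ may change from line to line. They depend only on $d$ and on the data $\Omega,\omega,\eta$ of Section 3.

### 2.1 Random sampling without orthogonality

**Lemma 1.** *Let $\mu$ be a probability measure, let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$, and let $\mathcal F$ be a finite set of measurable complex functions bounded by one. Let $0<\beta<1$. With probability at least $1-\beta$, every $f$ in the convex hull of $\mathcal F$ satisfies*
$$\|f\|_{L^2(\mu)}^2\le C\|f\|_{L^2(\mu_m)}^2+\frac Cm\ln^2(2m)\ln\frac{2|\mathcal F|}{\beta},$$
*and also the same inequality with $\mu$ and $\mu_m$ exchanged.*

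*Proof.* Consider the levels $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge m^{-1/2}$. There are at most $C\ln(2m)$ of them. Let $\mathcal F_\gamma$ be the set of averages of $p=\lceil C\gamma^{-2}\ln(2m)\rceil$ elements of $\mathcal F$, so that $|\mathcal F_\gamma|\le|\mathcal F|^p$.

For a fixed set $U$, Bernstein's inequality gives
$$\mu(U)\le2\mu_m(U)+Cy/m,\qquad \mu_m(U)\le2\mu(U)+Cy/m,$$
with probability at least $1-2e^{-y}$. Take $y=y_\gamma:=C\gamma^{-2}\ln(2m)\ln(2|\mathcal F|/\beta)$. By a union bound, with probability at least $1-\beta$ both inequalities hold for all levels $\gamma$ and all sets $U=\{|g|\ge3\gamma/4\}$ with $g\in\mathcal F_\gamma$.

Fix such a sample and a convex combination $f$. Draw $p$ independent elements of $\mathcal F$ according to the weights of $f$, and let $g$ be their average. By Hoeffding's inequality, at each point the event $|f-g|>\gamma/4$ has probability at most $1/(2m)$. Hence some $g\in\mathcal F_\gamma$ satisfies $(\mu+\mu_m)\{|f-g|>\gamma/4\}\le1/m$. It follows that
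$$\mu\{|f|\ge\gamma\}\le2\mu_m\{|f|\ge\gamma/2\}+Cy_\gamma/m,$$
and likewise with the measures exchanged. Multiply by $\gamma^2$, sum over the levels, and use
$$|f|^2\le\frac4m+4\sum_\gamma\gamma^2\mathbf 1_{|f|\ge\gamma},\qquad \sum_\gamma\gamma^2\mathbf 1_{|f|\ge\gamma/2}\le6|f|^2.\qquad\square$$

### 2.2 One-sided filters

A *filter* on a box $T$ is a function $\varphi\in L^2(T)$, extended by zero. We write
$$\widehat\varphi(\xi):=\int\varphi(y)e^{\mathrm i\xi\cdot y}dy,\qquad(\varphi\star g)(z):=\int\varphi(y)g(z+y)\,dy.$$
Thus $\varphi\star$ multiplies the wave $e^{\mathrm i\xi\cdot z}$ by $\widehat\varphi(\xi)$.

**Lemma 2.** *There is $C_1\ge2$, depending only on $d$, such that the following holds with*
$$K:=C_1s\,\ell^{2d+2}.\tag{1}$$
*Let $T$ be a rotated copy of $[r/K,r]\times[-w,w]^{d-1}$, where $r,w>0$, and let $\Xi\subset\mathbb R^d$ have at most $2s$ elements. Then there is a filter $\varphi$ on $T$ with*
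$$|T|\,\|\varphi\|_{L^2}^2\le K,\qquad\|\widehat\varphi\|_{L^\infty}\le3,\qquad|1-\widehat\varphi(\xi)|\le\varepsilon\quad\forall\xi\in\Xi.$$

*Proof.* Let $R:=C_0\ell^2\ge2\ell$, where $C_0=C_0(d)$ is fixed below, and let $k:=\lceil e^2R\rceil$. The conclusions are invariant under the substitution $\varphi\mapsto|\det S|^{-1}\varphi\circ S^{-1}$ for an invertible matrix $S$, with the corresponding changes of $T$ and $\Xi$. We may therefore assume that $T=[k/K,k]\times[-k,k]^{d-1}$.

Round each point of $\Xi$ to a nearest point of $\mathbb Z^d$, and call the resulting set $Z$. Define
$$H_0(y):=2\cdot\mathbf 1_{y_1\ge0}\prod_{l=1}^d(1-|y_l|)_+\sum_{a\in Z}e^{-\mathrm ia\cdot y},\qquad f(\sigma):=2\int_0^1(1-y)e^{\mathrm i\sigma y}dy.$$
Then $|H_0|\le4s$, and $\|H_0\|_{L^2}^2\le Cs$ by orthogonality on $[-\pi,\pi]^d$. Moreover,
$$\widehat H_0(\xi)=\sum_{a\in Z}f(\xi_1-a_1)\prod_{l=2}^d\operatorname{Re}f(\xi_l-a_l),$$
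where
$$\operatorname{Re}f(\sigma)=\frac{\sin^2(\sigma/2)}{(\sigma/2)^2},\qquad|f(\sigma)|\le\frac C{1+|\sigma|}.$$
Hence $\operatorname{Re}\widehat H_0\ge0$ everywhere and $\operatorname{Re}\widehat H_0\ge2^{-d}$ on $\Xi$. For fixed $a_1$, the products over $l\ge2$ sum to at most $C$. Since $a_1$ takes at most $2s$ integer values, $|\widehat H_0|\le C\ln(4s)\le C\ell$.

Set $H:=2^{d+1}\ell\,H_0\mathbf 1_{y_1\ge k/K}$. Choose $C_0$ so that $2^{d+1}\ell|\widehat H_0|+\frac12\le R$. Then choose $C_1$ so large that
$$|\widehat H-2^{d+1}\ell\widehat H_0|\le C\ell sk/K\le\tfrac12.$$
We obtain
$$\operatorname{Re}\widehat H\ge-\tfrac12,\qquad\operatorname{Re}\widehat H\ge2\ell-\tfrac12\ \text{ on }\Xi,\qquad|\widehat H|\le R,\qquad\|H\|_{L^2}^2\le Cs\ell^2.$$

Now let $\varphi:=\sum_{p=1}^k(-1)^{p+1}H^{*p}/p!$, where $H^{*p}$ is the $p$-fold convolution. Since $H$ is supported in $[k/K,1]\times[-1,1]^{d-1}$, the function $\varphi$ is supported in $T$. Also, $1-\widehat\varphi$ is a Taylor polynomial of $e^{-\widehat H}$, so
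$$|1-\widehat\varphi-e^{-\widehat H}|\le|\widehat H|\sum_{p\ge k}(eR/p)^p\le2e^{-k}|\widehat H|\le e^{-2\ell}.$$
This gives $|\widehat\varphi|\le3$ everywhere and $|1-\widehat\varphi|\le3e^{-2\ell}\le\varepsilon$ on $\Xi$. Since $|1-e^{-\widehat H}|\le e^{1/2}|\widehat H|$, it also gives $|\widehat\varphi|\le3|\widehat H|$. By Plancherel's theorem, $|T|\|\varphi\|_{L^2}^2\le Ck^ds\ell^2$, which is at most $K$ for large $C_1$. $\square$

## 3 Compressive spectral collocation

Let $\Omega\subset(0,1)^d$ be a domain with $C^2$ boundary, and let $\rho(z):=\operatorname{dist}(z,\partial\Omega)$. We consider
$$\mathcal Lu:=-\nabla\cdot(\eta\nabla u)=F\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{2}$$
where $\eta\in C^1(\overline\Omega)$ is positive on $\overline\Omega$ and $F\in C^0(\overline\Omega)$. An unlabelled norm is that of $L^2(\Omega)$. By [21, Theorem 8.12] and the energy estimate, (2) has a unique solution in $H^2\cap H_0^1$, and
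$$\|w\|_{H^2(\Omega)}\le C\|\mathcal Lw\|\qquad\forall w\in H^2(\Omega)\cap H_0^1(\Omega).\tag{3}$$

### 3.1 The spectral dictionary and the collocation cells

Fix $\omega\in C^2(\overline\Omega)$ with $\omega>0$ in $\Omega$, and with $\omega=0$ and $\nabla\omega\ne0$ on $\partial\Omega$. Then $c\rho\le\omega\le C\rho$. For $j\in\mathbb Z^d$ and $x\in\ell^1(\mathbb Z^d)$, define
$$e_j(z):=e^{\mathrm i\pi j\cdot z},\qquad\psi_j:=\frac{\omega\,e_j}{1+\pi^2|j|^2},\qquad v_x:=\sum_j\frac{x_je_j}{1+\pi^2|j|^2},\qquad u_x:=\sum_jx_j\psi_j=\omega v_x.$$
We identify $\mathbb C^N$ with the sequences supported in $\Lambda$. Each $\psi_j$ vanishes on $\partial\Omega$, so only interior collocation points are needed.

**Lemma 3.** *For every $x\in\mathbb C^N$,*
$$\|v_x\|+\|\nabla v_x\|+\|\rho\nabla^2v_x\|\le C\|\mathcal Lu_x\|,\qquad\|\mathcal Lu_x\|\le C\|x\|_2.$$

*Proof.* The second bound follows from Parseval's identity on $(0,2)^d$. By (3), for the first it suffices to bound the left side by $CW$, where $v$ is smooth and real, $w=\omega v$, and $W:=\|w\|_{H^2(\Omega)}$.

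Hardy's inequality $\|w/\rho\|\le C\|\nabla w\|$ gives $\|v\|\le CW$. Hence $\|\omega\nabla v\|=\|\nabla w-v\nabla\omega\|\le CW$. Let $X:=\|\omega\nabla^2v\|$. Integration by parts yields
$$\int_\Omega\omega\nabla\omega\cdot\nabla|\nabla v|^2=-\int_\Omega(|\nabla\omega|^2+\omega\Delta\omega)|\nabla v|^2.\tag{4}$$
Since $|\nabla\omega|^2+\omega\ge c$, identity (4) implies $\|\nabla v\|^2\le C(W+X)\|\nabla v\|$. Thus $\|\nabla v\|\le C(W+X)$.

Next,
$$\nabla^2w-v\nabla^2\omega=\omega\nabla^2v+\nabla\omega\otimes\nabla v+\nabla v\otimes\nabla\omega.$$
Integrating the squared Frobenius norm and applying (4) to the cross term, we find
$$\|\nabla^2w-v\nabla^2\omega\|^2=X^2+2\|\nabla\omega\cdot\nabla v\|^2-2\int_\Omega\omega\Delta\omega|\nabla v|^2.$$
Therefore $X^2\le CW^2+CW(W+X)$, and $X\le CW$. $\square$

The second bound cannot be reversed, even for sparse vectors. The function $v_x=2^{-k}(1-\sin\pi z_1)^k$ has $2k+1$ terms and equals one at $z_1=3/2$. Thus $\|x\|_2\ge(2k+1)^{-1/2}$, while $|\mathcal Lu_x|\le Ck^22^{-k}$ throughout $\Omega$. This is the failure of the RIP.

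We next divide $\Omega$ into cells. Each cell $B_q$ comes with a filter support $T_q$ and with two long boxes that reach into the interior.

**Lemma 4.** *There is $r=r(\Omega)\in(0,1)$ such that, for every $0<\tau\le r/2$, the domain can be partitioned, up to a null set, into finitely many cells $B_q$ of positive measure. Each cell has a depth $t_q\in\{\tau,2\tau,4\tau,\dots\}\cup\{1\}$, with $t_q\le1$, and rectangular boxes $T_q$ and $D_q\subset D_q'\subset\Omega$ such that:*

1. *$T_q$ is a rotated copy of $[\tau,r]\times[-w_q,w_q]^{d-1}$, and $|B_q|\le Ct_q|T_q|$;*
2. *$z+T_q\subset D_q$ whenever $\operatorname{dist}(z,B_q)\le\tau^2$, and $D_q+T_q\subset D_q'$;*
3. *$\rho\le t_q$ on $B_q$ and $\rho\ge ct_q$ on $D'_q$;*
4. *at most $Ct^{-(d-1)/2}$ cells have depth $t$, and each point lies in at most $C$ of their boxes $D'_q$.*

*Proof.* Let $\nu$ be the inner unit normal. Since $\partial\Omega$ is compact and $C^2$, there is $r_0\le1$ with the following properties. Every boundary point has inner and outer tangent balls of radius $r_0$. The nearest-point projection $\Pi$ onto $\partial\Omega$ is Lipschitz on $\{\rho\le r_0/2\}$. For $a,a'\in\partial\Omega$,
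$$|\nu(a)\cdot(a'-a)|\le\frac{|a-a'|^2}{2r_0},\qquad|\nu(a)-\nu(a')|\le\frac{|a-a'|}{r_0}.\tag{5}$$
Set $r_1:=r_0/24$, $r:=r_1/(8\sqrt d)$ and $\kappa:=1/(15\sqrt d)$.

Let $t$ run through $\tau,2\tau,\dots,t_*$, where $t_*\in[r_1,2r_1)$. The layer of depth $t$ is $\{t/2\le\rho<t\}\cap\Omega$, except that the layer of depth $\tau$ is $\{\rho<\tau\}\cap\Omega$. Put $w:=\kappa\sqrt{r_0t}$, and choose a maximal $w$-separated subset of $\partial\Omega$. It has at most $Ct^{-(d-1)/2}$ points. Assign each $z$ in the layer to a point $a$ of this subset nearest to $\Pi z$, breaking ties in a fixed order. This defines the cells of the layer.

Use orthonormal coordinates $(y_1,y')$ centered at $a$, with first axis $\nu(a)$. A point of the cell is $z=\Pi z+\rho(z)\nu(\Pi z)$ with $|\Pi z-a|\le w$. By (5), it satisfies $|y_1-\rho(z)|\le\kappa^2t$ and $|y'|\le2w$. Since $\tau^2\le\kappa t\le w$, the $\tau^2$-neighborhood of the cell lies in $\{t/4-\tau\le y_1\le2t,\ |y'|\le3w\}$. Take $w_q=w$ and
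$$D_q:=[t/4,5r_1]\times[-4w,4w]^{d-1},\qquad D_q':=[t/4,6r_1]\times[-5w,5w]^{d-1}.$$
Properties 1 and 2 follow.

On $D_q'$ we have $y_1\le r_0/4$ and $|y'|^2\le r_0t/8$. The distance to the center of the inner tangent ball is therefore at most $r_0-y_1+|y'|^2/r_0\le r_0-t/8$. This proves $D'_q\subset\Omega$ and property 3. Also $\rho\le r_0/2$ on $D_q'$, and $\Pi(a+y_1\nu(a))=a$. Hence $|\Pi z-a|\le Cw$ for $z\in D_q'$. The points $a$ are $w$-separated, so property 4 follows.

Finally, cut $\{\rho\ge t_*\}\cap\Omega$ by a grid of cubes of side $r$. For these boundedly many cells take $t_q=1$ and $w_q=r$. Let $D_q$ and $D_q'$ be the cubes of half-sides $3r$ and $4r$ about a point of the cell. Then $\rho\ge r_1/2$ on $D'_q$, and all four properties hold. Cells of measure zero are discarded. $\square$

### 3.2 The compressive approach

Let $\theta\in(0,1]$ be a constant that will be fixed in the proof of Theorem 7. Until then, all constants are independent of $\theta$. With $K$ as in (1), set
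$$\tau:=\frac rK,\qquad\lambda:=\frac\theta{\sqrt{K\ell}},\qquad M:=\frac{K\ell^4}{\theta^4},\qquad m_q:=\lceil Mt_q\rceil,\qquad m:=\sum_qm_q.\tag{6}$$
We draw $m_q$ independent uniform points $z_{q,i}$ in each cell and define
$$A_{(q,i),j}:=\sqrt{\frac{|B_q|}{m_q}}\,\mathcal L\psi_j(z_{q,i}),\qquad b_{(q,i)}:=\sqrt{\frac{|B_q|}{m_q}}\,F(z_{q,i}),\qquad j\in\Lambda.\tag{7}$$

Let $\mathcal P:=\operatorname{span}\{e_j:j\in\Lambda\}$, and let $\|g\|_W$ be the $\ell^1$ norm of the coefficients of $g\in\mathcal P$. The decoder uses three objects for each cell.

*Admissible filters.* Let $\Phi_q$ be the set of filters $\varphi$ on $T_q$ such that
$$|T_q|\|\varphi\|_{L^2}^2\le K,\qquad\|\varphi\star g\|_{L^2(D_q)}\le3\|g\|_{L^2(D'_q)}\quad\forall g\in\mathcal P.$$
The filters of Lemma 2 are admissible. Indeed, $\varphi\star g=\varphi\star(g\mathbf 1_{D'_q})$ on $D_q$, and Plancherel's theorem applies.

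*A local norm.* For $g\in\mathcal P$, let
$$\|g\|_{(q)}:=\inf\Big\{|T_q|^{1/2}\sum_l\|\varphi_l\|_{L^2(T_q)}\|g_l\|_{L^2(D_q)}:\ g=\sum_l\varphi_l\star g_l,\ g_l\in\mathcal P\Big\},$$
where the sums are finite and the $\varphi_l$ are arbitrary filters on $T_q$. We have
$$\|\varphi\star g\|_{(q)}\le\sqrt K\|g\|_{L^2(D_q)}\quad\forall\varphi\in\Phi_q,\qquad\|g\|_{(q)}\le|D_q|^{1/2}\|g\|_W.\tag{8}$$
The second bound follows from $e_j=(\overline{e_j}\mathbf 1_{T_q}/|T_q|)\star e_j$.

*Scaled derivatives.* Let $G_qx:=(v_x,\nabla v_x,t_q\nabla^2v_x)$, a vector with entries in $\mathcal P$. Filters act entrywise. Each norm of such a vector is the Euclidean norm of the corresponding norms of its entries. By the product rule and the bound $\omega\le Ct_q$ on $B_q$,
$$\|G_qx\|_W\le C\|x\|_1,\qquad\mathcal Lu_x=a_q\cdot G_qx\ \text{ on }B_q,\tag{9}$$
where the vector field $a_q$ is independent of $x$ and $|a_q|\le C$. There are at most $C\ell$ different depths, so Lemmas 3 and 4 give
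$$\sum_q\|G_qx\|_{L^2(D'_q)}^2\le C\ell\,\|\mathcal Lu_x\|^2,\qquad\sum_q|D_q|\le C\ell.\tag{10}$$

---

**Algorithm 1** (Compressive spectral collocation on a curved domain)

**Inputs:** order $n$, sparsity $s$, tolerance $\varepsilon$.

1. Draw the points and build $A$ and $b$ as in (6)–(7). Set $x^0:=0$.
2. For $k=1,\dots,k_*:=\lceil\log_2(1/\varepsilon)\rceil$:

   (a) For each cell, choose $\varphi_q\in\Phi_q$ minimizing $\|G_qx^{k-1}-\varphi_q\star G_qx^{k-1}\|_{L^2(D_q)}$.

   (b) Choose $x^k\in\mathbb C^N$ minimizing
   $$\Psi_k(y):=\|Ay-b\|_2+\lambda\Big(\sum_q\|G_qy-\varphi_q\star G_qx^{k-1}\|_{(q)}^2\Big)^{1/2}+\varepsilon\|y\|_1.$$

**Output:** $\hat u:=u_{x^{k_*}}$.

---

Both steps are finite semidefinite programs. To see this, let $\Gamma_D:=(\int_De_j\overline{e_{j'}})_{j,j'\in\Lambda}$. For a box $D$, this matrix is explicit and positive definite. A filter enters only through the vector $p=(\widehat\varphi(\pi j))_{j\in\Lambda}$, and the admissible vectors are those with
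$$|T_q|\,p^*\Gamma_{T_q}^{-1}p\le K,\qquad\|\Gamma_{D_q'}^{-1/2}\operatorname{diag}(p)\,\Gamma_{D_q}^{1/2}\|_{2\to2}\le3.$$
Similarly, $|T_q|^{-1/2}\|g\|_{(q)}$ is the least nuclear norm of a matrix $Z$ such that the diagonal of $\Gamma_{T_q}^{1/2}Z\Gamma_{D_q}^{-1/2}$ is the coefficient vector of $g$. In particular, all the minima are attained. There are at most $m$ cells, so the programs have size polynomial in $N$ and $m$.

Three questions remain, and Section 4 answers them in order. What replaces the RIP? How accurate is $\hat u$? Could another method use fewer points?

## 4 Theoretical analysis

### 4.1 A substitute for the restricted isometry property

For $h\in\mathbb C^N$, define
$$\mathcal R(h):=\lambda\Big(\sum_q\|G_qh\|_{(q)}^2\Big)^{1/2}+\varepsilon\|h\|_1.$$

**Proposition 5.** *With probability at least $1-\varepsilon$, every $h\in\mathbb C^N$ satisfies*
$$\|\mathcal Lu_h\|\le C(\|Ah\|_2+\mathcal R(h)),\qquad\|Ah\|_2\le C(\|\mathcal Lu_h\|+\mathcal R(h)).\tag{11}$$

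*Proof.* Fix a cell, and let $B_q^+$ be its $\tau^2$-neighborhood. We first show that every $g\in\mathcal P$ has a representation
$$g=\sum_{j\in\mathbb Z^d}c_je_j\ \text{ on }B_q^+,\qquad\|c\|_1\le|T_q|^{-1/2}\|g\|_{(q)}.\tag{12}$$
It suffices to treat one term $\varphi\star g_1$ in the definition of the norm. Let $\sum_j\gamma_je_j$ be the Fourier series of the $2$-periodic extension of $g_1\mathbf 1_{D_q}$. By property 2 of Lemma 4,
$$\varphi\star g_1=\sum_j\widehat\varphi(\pi j)\gamma_je_j\quad\text{on }B_q^+.$$
Both $D_q$ and a translate of $T_q$ lie in $(0,1)^d$. Parseval's identity therefore gives $\sum_j|\gamma_j|^2=2^{-d}\|g_1\|^2_{L^2(D_q)}$ and $\sum_j|\widehat\varphi(\pi j)|^2=2^d\|\varphi\|_{L^2}^2$. The Cauchy–Schwarz inequality proves (12).

We next reduce to finitely many functions. Let $P:=\lceil\sqrt d\,n/(\varepsilon\tau^2)\rceil$, and let $[z]$ be the rounding of $z$ to $P^{-1}\mathbb Z^d$. For $z\in B_q$ we have $[z]\in B_q^+$ and $|z-[z]|\le\varepsilon/n$. By (9), the function $f(z):=a_q(z)\cdot(G_qh)([z])$ satisfies
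$$|f-\mathcal Lu_h|\le C\varepsilon\|h\|_1\quad\text{on }B_q.\tag{13}$$
Let $\mathcal F$ consist of the functions $\mathrm i^ka(z)e_j([z])/C$, where $k\in\{0,1,2,3\}$, $j\in\mathbb Z^d$, and $a$ is an entry of $a_q$. They depend on $j$ only modulo $2P$, so $\ln|\mathcal F|\le C\ell$. By (12), $f$ lies in $C|T_q|^{-1/2}\|G_qh\|_{(q)}$ times the convex hull of $\mathcal F$.

Apply Lemma 1 to the uniform measure on $B_q$, with $\beta$ equal to $\varepsilon$ divided by the number of cells. We have $\ln(1/\beta)\le C\ell$ and $\ln(2m_q)\le C\ell/\theta$. After multiplication by $|B_q|$, the additive term in that lemma is at most
$$C\frac{|B_q|}{m_q|T_q|}\frac{\ell^3}{\theta^2}\|G_qh\|_{(q)}^2\le\frac{C\ell^3}{M\theta^2}\|G_qh\|_{(q)}^2=C\lambda^2\|G_qh\|_{(q)}^2.$$
Take a union bound over the cells and sum the resulting inequalities. Using (13) and $\sum_q|B_q|\le1$, we obtain (11). $\square$

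### 4.2 Recovery guarantees

The next lemma says that step (a) converts an $L^2$ error into an error in the local norms, at the cost of a factor $\sqrt{K\ell}$. The current iterate need not be sparse.

**Lemma 6.** *Let $y\in\mathbb C^N$, and let $\varphi_q\in\Phi_q$ minimize $\|G_qy-\varphi_q\star G_qy\|_{L^2(D_q)}$. Then every $2s$-sparse $x^\circ\in\mathbb C^N$ satisfies*
$$\Big(\sum_q\|G_qx^\circ-\varphi_q\star G_qy\|_{(q)}^2\Big)^{1/2}\le C\sqrt{K\ell}\,\big(\|\mathcal Lu_{x^\circ-y}\|+\varepsilon\|x^\circ\|_1\big).$$

*Proof.* Fix $q$, and write
$$g:=G_qx^\circ,\qquad g':=G_qy,\qquad\delta_q:=\|g-g'\|_{L^2(D_q')},\qquad\varepsilon_q:=\varepsilon|D_q|^{1/2}\|x^\circ\|_1.$$
Let $\varphi^\circ\in\Phi_q$ be the filter of Lemma 2 for $\Xi=\pi\operatorname{supp}x^\circ$. By (9), $\|g-\varphi^\circ\star g\|_{L^2(D_q)}\le C\varepsilon_q$.

For any admissible $\varphi$, the residuals $g-\varphi\star g$ and $g'-\varphi\star g'$ differ by at most $4\delta_q$ in $L^2(D_q)$. By the minimality of $\varphi_q$, the residual $f:=g-\varphi_q\star g$ therefore satisfies
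$$\|f\|_{L^2(D_q)}\le\|g'-\varphi^\circ\star g'\|_{L^2(D_q)}+4\delta_q\le8\delta_q+C\varepsilon_q.$$

Filtering creates no new frequencies, so $\varphi^\circ$ almost reproduces $f$ as well. More precisely, $|\widehat{\varphi_q}|\le\sqrt K$ by the Cauchy–Schwarz inequality, and hence
$$\|f-\varphi^\circ\star f\|_W\le\varepsilon\|f\|_W\le C\varepsilon\sqrt K\|x^\circ\|_1.$$
Now apply (8) to the three terms of the identity
$$g-\varphi_q\star g'=\varphi_q\star(g-g')+\varphi^\circ\star f+(f-\varphi^\circ\star f).$$
This gives $\|g-\varphi_q\star g'\|_{(q)}\le C\sqrt K(\delta_q+\varepsilon_q)$. Square, sum over $q$, and use (10). $\square$

**Theorem 7.** *There are constants $\theta$ and $C$, depending only on $\Omega,\omega,\eta$, such that Algorithm 1 uses*
$$m\le C\,s^{\alpha_d}\ln^{d^2+6}(N/\varepsilon),\qquad\alpha_d=\max\Big\{1,\frac{d-1}2\Big\},$$
*collocation points and has the following property with probability at least $1-\varepsilon$. For every data vector $b\in\mathbb C^m$ and every $x\in\mathbb C^N$,*
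$$\|u_x-\hat u\|_{H^2(\Omega)}\le C\Big(\frac{\sigma_s(x)_1}{\sqrt s}+\|Ax-b\|_2+\varepsilon\|x\|_1\Big).\tag{14}$$

*Proof.* Assume (11). Let $x^\circ$ retain the $2s$ largest entries of $x$, and put $E_k:=\|\mathcal Lu_{x^k-x^\circ}\|$. The triangle inequality, applied to each term of $\Psi_k$, gives
$$\|A(x^k-x^\circ)\|_2+\mathcal R(x^k-x^\circ)\le\Psi_k(x^k)+\Psi_k(x^\circ)\le2\Psi_k(x^\circ).$$
We bound $\Psi_k(x^\circ)$ by Lemma 6, recalling that $\lambda\sqrt{K\ell}=\theta\le1$. Together with (11), this yields
$$E_k\le C_*\big(\theta E_{k-1}+\|Ax^\circ-b\|_2+\varepsilon\|x\|_1\big),$$
where $C_*\ge1$ is independent of $\theta$. Fix $\theta:=1/(2C_*)$. Since $E_0\le C\|x\|_1$ by Lemma 3 and $2^{-k_*}\le\varepsilon$, we obtain
$$E_{k_*}\le C\big(\|Ax^\circ-b\|_2+\varepsilon\|x\|_1\big).\tag{15}$$

The tail $h:=x-x^\circ$ satisfies $\|h\|_1\le\sigma_s(x)_1$ and $\|h\|_\infty\le\sigma_s(x)_1/s$. Lemma 3 therefore gives $\|\mathcal Lu_h\|\le C\sigma_s(x)_1/\sqrt s$. By (8), (9) and (10),
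$$\mathcal R(h)\le(C\lambda\sqrt\ell+\varepsilon)\|h\|_1\le C\sigma_s(x)_1/\sqrt s+\varepsilon\|x\|_1.$$
The second inequality in (11) now bounds $\|Ah\|_2$ by a constant times the same quantity. Insert $\|Ax^\circ-b\|_2\le\|Ax-b\|_2+\|Ah\|_2$ into (15), add $\|\mathcal Lu_h\|$, and apply (3). This proves (14).

It remains to count the points. Since $M\tau\ge r$, we have $m_q\le CMt_q$. Summing over the depths $t$ with Lemma 4,
$$m\le CM\sum_tt^{(3-d)/2}\le\begin{cases}CM,&d=2,\\CM\ell,&d=3,\\CMK^{(d-3)/2},&d\ge4.\end{cases}$$
By (1) and (6), these bounds are $Cs\ell^{10}$, $Cs\ell^{13}$ and $Cs^{(d-1)/2}\ell^{d^2+3}$, respectively. $\square$

The term $\|Ax-b\|_2$ covers both noise and truncation. For $x\in\ell^1(\mathbb Z^d)$ with restriction $x_\Lambda$, define
$$\mathcal E(x):=\frac{\sigma_s(x_\Lambda)_1}{\sqrt s}+\|x-x_\Lambda\|_1+\varepsilon\|x\|_1.$$

**Corollary 8.** *Let $u$ solve (2), and let $b$ be given by (7).*

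*(a) With probability at least $1-\varepsilon$, simultaneously for all solutions $u=u_x$ with $x\in\ell^1(\mathbb Z^d)$,*
$$\|u-\hat u\|_{H^2(\Omega)}\le C\,\mathcal E(x).$$

*(b) For any fixed $F\in C^0(\overline\Omega)$ and $0<\beta<1$, with probability at least $1-\varepsilon-\beta$,*
$$\|u-\hat u\|_{H^2(\Omega)}\le\frac C{\sqrt\beta}\min_{x\in\mathbb C^N,\ |\operatorname{supp}x|\le s}\big(\|u-u_x\|_{H^2(\Omega)}+\varepsilon\|x\|_1\big).$$

*Proof.* The $\psi_j$ are uniformly bounded in $C^2(\overline\Omega)$. Hence $\|Ax_\Lambda-b\|_2$ and $\|u-u_{x_\Lambda}\|_{H^2(\Omega)}$ are at most $C\|x-x_\Lambda\|_1$, and (14) gives (a). For (b), fix a minimizer $x$. Then $\mathbb E\|Ax-b\|_2^2=\|\mathcal L(u_x-u)\|^2$, and the claim follows from Markov's inequality and (14). $\square$

**Example.** If $\partial\Omega,\omega,\eta$ and $F$ are $C^\infty$, then $u/\omega$ extends to a smooth periodic function. With $n=s$ and $\varepsilon=s^{-k}$, the error is $O(s^{-k})$ for any prescribed $k$.

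For a multiscale example, let $u=\omega\sum_{l=1}^pf_le_{j_l}$, with smooth periodic amplitudes $f_l$ and unknown frequencies satisfying $\|j_l\|_\infty\le n/2$. Keeping the coefficients nearest to the $j_l$ gives
$$\mathcal E(x)\le C_k(s^{-k}+n^{-k}+\varepsilon)\sum_l(1+|j_l|^2),$$
where $C_k$ depends on the amplitudes but not on the frequencies. The last factor is the natural $H^2$ scale of $u$. Thus, for a fixed accuracy on this scale, the number of points grows only polylogarithmically with the frequencies.

### 4.3 Optimality of the number of collocation points

The lower bound allows the method to know $\Omega$, $\omega$ and $\eta$ completely. It also allows a weaker error norm and any polynomial loss in the error constant.

**Theorem 9.** *Let $\gamma\ge0$. There are $c,s_0>0$, depending only on $\Omega,\omega,\gamma$, such that the following holds whenever $n\ge s\ge s_0$ and $\varepsilon\le s^{-\gamma-d-3}$.*

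*Suppose that a method, possibly adaptive and randomized, evaluates $F$ at no more than $m$ points of $\overline\Omega$. Suppose that for every $x\in\ell^1(\mathbb Z^d)$, given $F=\mathcal Lu_x$, it returns with probability at least $2/3$ a function $\hat u$ with*
$$\|u_x-\hat u\|_{L^2(\Omega)}\le s^\gamma\mathcal E(x).\tag{16}$$
*Then*
$$m\ge c\,(s/\ln^{2d}s)^{\alpha_d}.$$
*If the points are independent and uniform in $\Omega$, then $m\ge c\,(s/\ln^{2d}s)^{(d+1)/2}$.*

*Proof.* Set $R:=C_2\ln^2s$ and $t:=C_3R^d/s$, where $C_2,C_3\ge1$ are large constants. Then $t\ge1/s$, and $t\to0$ as $s\to\infty$.

*Step 1: sets that must be sampled.* Call $U\subset\overline\Omega$ *essential* if there is $x\in\ell^1(\mathbb Z^d)$ such that $\mathcal Lu_x=0$ outside $U$ and $\|u_x\|>s^\gamma\mathcal E(x)$.

By (16), with probability at least $2/3$ the method returns zero on the input $F=0$. With probability at least $2/3$ it returns a nonzero function on the input $\mathcal Lu_x$. For the same random seed, the two runs coincide unless the first one samples $U$. Hence the run on $F=0$ samples each essential set with probability at least $1/3$. If there are $Q$ disjoint essential sets, then $m\ge Q/3$. For uniform points, also $m|U|/|\Omega|\ge1/3$ for each essential $U$.

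*Step 2: disjoint caps.* For a unit vector $\zeta$, let
$$h_\zeta:=\max_{z\in\overline\Omega}\zeta\cdot z,\qquad U_\zeta:=\{z\in\overline\Omega:\zeta\cdot z>h_\zeta-t\}.$$
We use the notation from the proof of Lemma 4, and take $s$ large enough that $t\le r_0/2$. If $z\in U_\zeta$, then $z+t\zeta\notin\overline\Omega$, so $\rho:=\rho(z)<t$. Let $\nu:=\nu(\Pi z)$. The inner tangent ball at $\Pi z$ has center $z+(r_0-\rho)\nu$. Therefore
$$t>h_\zeta-\zeta\cdot z\ge r_0+(r_0-\rho)\,\zeta\cdot\nu\ge\frac{r_0}4|\zeta+\nu|^2.$$
Thus caps whose directions are $4\sqrt{t/r_0}$-separated are disjoint. This gives at least $ct^{-(d-1)/2}$ disjoint caps. They lie in the layer $\{\rho<t\}$, of volume at most $Ct$, so one of them has volume at most $Ct^{(d+1)/2}$.

*Step 3: every cap is essential.* We use compactly supported cutoffs of Gevrey class two, whose Fourier transforms are bounded by $Ce^{-c\sqrt{|\xi|}}$. Let $g$ be such a cutoff on $\mathbb R$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Let $\chi$ be one on $\mathbb R^d$, supported in $(-\frac12,\frac32)^d$ and equal to one on $[0,1]^d$. Define $x$ by letting $v_x$ be the $2$-periodic extension of
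$$\chi(z)\,g\big((h_\zeta-\zeta\cdot z)/t\big).$$
Then $\mathcal Lu_x$ vanishes outside $U_\zeta$.

If $h_\zeta$ is attained at $a$, then $\nu(a)=-\zeta$. On the ball with center $a-t\zeta/2$ and radius $t/4$, we have $v_x=1$ and $\rho\ge t/4$. Hence
$$\|u_x\|\ge c\,t^{1+d/2}.\tag{17}$$

Write $g$ as a Fourier integral in a variable $\sigma$, and use
$$1+\pi^2|j|^2\le Ct^{-2}(1+\sigma^2)(1+|\pi j-\sigma\zeta/t|^2).$$
Absorbing the polynomial factors into the exponentials gives
$$|x_j|\le Ct^{-2}\int_{\mathbb R}\exp\Big(-c\sqrt{|\sigma|}-c\sqrt{|\pi j-\sigma\zeta/t|}\Big)d\sigma.$$
Let $S$ be the set of $j$ such that $|\pi j-\sigma\zeta/t|\le R$ for some $|\sigma|\le R$. Then $|S|\le CR^d/t\le s$ and $S\subset\Lambda$, provided $C_3$ is large. For $j\notin S$ and every $\sigma$, one of the two square roots exceeds $\sqrt R$. Summing over $j$, we obtain
$$\|x\|_1\le Ct^{-2},\qquad\|x-x_S\|_1\le Ct^{-2}e^{-c\sqrt R}.\tag{18}$$
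Choose $C_2$ so that $e^{-c\sqrt R}\le s^{-\gamma-d-3}$. Then
$$s^\gamma\mathcal E(x)\le s^\gamma\big(\|x-x_S\|_1+\varepsilon\|x\|_1\big)\le Ct^{-2}s^{-d-3}\le Ct^{d+1}.$$
For large $s$, this is smaller than the right side of (17), so $U_\zeta$ is essential. Steps 1 and 2 give $m\ge ct^{-(d-1)/2}$ in general, and $m\ge ct^{-(d+1)/2}$ for uniform points.

*Step 4: the linear bound.* A fixed ball compactly contained in $\Omega$ contains the disjoint supports of at least $c/t$ bumps $v_x=\chi((z-z_0)/t^{1/d})$. Each has $\|u_x\|\ge c\sqrt t$ and
$$|x_j|\le Ct\,(1+|j|^2)\exp\big(-c\sqrt{t^{1/d}|j|}\big).$$
Thus (17) and (18) hold with $S=\{j:|j|\le Rt^{-1/d}\}$. Again $S\subset\Lambda$ and $|S|\le CR^d/t\le s$. The supports are therefore essential, and $m\ge c/t$. Combining the bounds gives $m\ge ct^{-\alpha_d}$. $\square$

Take $\gamma=1$ in Theorem 9, and let $n$ and $1/\varepsilon$ be any fixed powers of $s$ that it allows. Together with Corollary 8(a), it shows that the minimal number of collocation points is $s^{\alpha_d}$, up to powers of $\ln s$.

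**Remark.** The proof of Theorem 7 uses the equation only through (3), Lemma 3 and (9). It therefore applies to any second-order operator with continuous coefficients that satisfies (3), including advection-diffusion-reaction operators.

It also applies to the recovery of $f=\sum_jx_je_j$ from its own values on $\Omega$. Replace both $\mathcal Lu_x$ and $G_qx$ by $f$. Then (9), (10) and $\|f\|\le C\|x\|_2$ are immediate, and (14) holds in $L^2(\Omega)$. The proof of Theorem 9 carries over as well. For the Fourier dictionary on smooth domains, this answers the sampling questions of [9] about unknown supports, up to logarithmic factors.

## 5 Conclusions

Compressive spectral collocation does not require a tensor product domain, a nearly constant coefficient, or the RIP. On every bounded $C^2$ domain, the optimal number of points for the weighted plane-wave dictionary is $s^{\max\{1,(d-1)/2\}}$ up to logarithmic factors, and it is attained by convex programming. Curved boundaries therefore cost only logarithmic factors in two and three dimensions, provided the points are concentrated near the boundary.

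These results concern the number of points and the existence of a convex decoder of polynomial size. The constants depend on $d$, and we have not optimized the logarithmic powers. The Gram matrices in the decoder are ill-conditioned, and we have neither analyzed finite precision nor run experiments. A fast implementation, domains with corners, and sampled inhomogeneous boundary data remain open.
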